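# Recursive Neural Filters Without Free Feedbacks

Claude

*Autonomous unpublished manuscript*

*Lo and Yu proved that a perceptron with one hidden layer and $m(N-1)$ free output feedbacks approximates the minimum-variance filter over $N$ steps, provided the $m$-dimensional measurements have compact range. This paper shows that no free feedback is needed: it suffices to feed back one component of the estimate itself. With squashing or rectifier nodes, this holds for every square-integrable signal, every measurement process, and every finite horizon. If the signal and measurement are jointly stationary, it holds uniformly over an infinite horizon.*

*The value of additional feedbacks is then determined. For a network with $M$ hidden nodes and $d\ge1$ feedbacks, put $W=M\min(d,M)$. Consider bounded Lipschitz filters that forget at exponential rate $\lambda$, with bounded measurements whose law is absolutely continuous with respect to a stationary law. The worst-case time-uniform error is at most a constant times $\exp(-\sqrt{(2\lambda/m)\log W})$. For piecewise linear activations this is sharp up to a constant factor. For bounded Lipschitz filters of bounded measurements on a fixed horizon, one free feedback gives the rate $M^{-1/(mN)}$. For piecewise linear activations, the $m(N-1)$ feedbacks of Lo and Yu improve this rate by at most a logarithmic factor.*

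*The constructions use large weights. An example shows that high gain cannot in general be avoided when only the estimate is fed back.*

**Keywords**—Approximation rate, minimum variance, output feedback, recursive neural filter, stationary process, time-uniform approximation.

## I. INTRODUCTION

In optimal filtering, a signal $x_n\in R^k$ is estimated from measurements $y^n=(y_1,\ldots,y_n)$, each in $R^m$. The estimate of least mean square error is

$$\hat x_n=E[x_n\mid y^n].\tag{1}$$

It rarely obeys a finite-dimensional recursion. The synthetic approach of Lo [2] therefore approximates it by a recurrent neural network.

Lo and Yu [1] studied the multilayer perceptron with output feedbacks (MLPWOF). Its *teacher-influenced* feedbacks are components of the previous estimate. Its *free* feedbacks are extra outputs with no target values. Their main theorem says that on a horizon $N<\infty$, for measurements with compact range, an MLPWOF with one hidden layer and $m(N-1)$ free feedbacks approximates (1) arbitrarily well in mean square. The free feedbacks form a delay line that holds all past measurements.

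That theorem leaves three matters open. The number of feedbacks grows with the horizon, nothing is guaranteed after time $N$, and no rate of convergence is given. Some free feedbacks also appear indispensable, since $\hat x_n$ is generally not a function of $\hat x_{n-1}$ and $y_n$.

The purpose of this paper is to remove the free feedbacks and to measure what extra feedbacks are worth. Theorem 1 shows that a single teacher-influenced feedback suffices on any finite horizon, without compactness. It also suffices uniformly in time under two conditions that every jointly stationary square-integrable model satisfies. No Markov property, ergodicity, or contraction is assumed for such models. Theorems 2 and 3 give rates for two classes of Lipschitz filters, with lower bounds for piecewise linear activations.

The filter keeps its memory in the low-order digits of its estimate. Two difficulties have to be overcome. First, one hidden layer must read the digits, process the new measurement, and write the new digits in a single step. Second, a continuous network misquantizes some measurements, and over an infinite horizon such measurements do occur. The stored digits are then meaningless, and the network must recover by itself.

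Sections II and III describe the processes and the networks. Section IV deals with recovery, and Section V with storing memory in the estimate. The main theorem is proved in Section VI and the rates in Section VII. Section VIII shows that some feedback is necessary and that feeding back only the estimate has a price.

Several authors have extended the theorems of [1] and [2]. Bishop and Bonilla [3] removed compactness on finite horizons, using deep networks and again a delay line. Their time-uniform theorem assumes stationary measurements and a finite-dimensional, exponentially contracting filter recursion; see also [4], [5]. Gonon and Ortega [6] proved $L^p$ universality of reservoirs for stationary inputs, with no bound on the state dimension.

Small states have been obtained by digit encoding. Hammer [7] approximated measurable functions of finite sequences in probability, and Song *et al.* [8] obtained $L^p$ approximation on finite horizons with deep narrow networks. In both works the memory is held in internal variables, which correspond to free feedbacks. For networks that feed back only outputs, Siegelmann, Horne, and Giles [9] simulated general recurrent networks using several output delays and a slowdown. Kaur and Morris [10] approximated, on finite horizons, estimators that are already recursions in the estimate.

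On the quantitative side, Pan, Hutter, and Bölcskei [11] proved metric-entropy optimality of recurrent networks with deep cells for Lipschitz fading-memory systems. They use a worst-case input norm and do not restrict the state dimension. The class in Theorem 3 is adapted from theirs. Feng and Meng [12] counted the bits of state needed for hidden Markov sources. To our knowledge, neither universality with the estimate as the only memory nor the tradeoff of Theorem 3 has appeared before.

Several ideas below are borrowed. Hiding data in negligible digits of a decision is known in decentralized control [13], [14]. Saturated sigmoids have long been used to realize automata [15], and square-root savings in such realizations appear in [16], [17]. The lower bounds combine grids like those of [11] with the counting method of [18].

## II. SIGNAL AND MEASUREMENT PROCESSES

We assume throughout that $E\|x_n\|^2<\infty$ for every $n$. Here $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the maximum norm, and $\|X\|_2=(E\|X\|^2)^{1/2}$. Component $r$ of a vector $z$ is written $z^{(r)}$. The *window* $Y_n^L$ is $(y_n,\ldots,y_{n-L})$, with a blank symbol $*$ in place of each entry of index at most zero.

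On a finite horizon nothing more is assumed. On an infinite horizon we use two conditions.

**(S)** The law of $(y_1,y_2,\ldots)$ is absolutely continuous with respect to the law $\bar P$ of a stationary sequence.

**(F)** For every $\epsilon>0$ there are $L$ and a bounded Borel function $f$ with $\limsup_n\|\hat x_n-f(Y_n^L)\|_2<\epsilon$.

Under (S), for each $\epsilon>0$ there is $\epsilon'>0$ such that

$$\bar P(A)<\epsilon'\ \Longrightarrow\ P(A)<\epsilon\tag{2}$$

for all events $A$ determined by the measurements. We extend $\bar P$ to two-sided sequences when convenient. A random block of length $N$, repeated periodically, satisfies (S): take $\bar P$ to be the average of the laws of its $N$ shifts.

*Lemma 1:* Suppose that $y$ is part of a two-sided stationary sequence and that $\|\hat x_n-\phi(y_n,y_{n-1},\ldots)\|_2\to0$ for some square-integrable $\phi$. Then (S) and (F) hold. In particular, they hold if $(x_n,y_n)$ is stationary.

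*Proof:* Condition (S) is immediate. Bounded functions of finitely many coordinates are dense in $L^2$. Approximating $\phi$ by one of them and using stationarity gives (F).

If $(x_n,y_n)$ is stationary, extend it to all integer times and take $\phi=E[x_0\mid y_0,y_{-1},\ldots]$. The norm in question equals $\|E[x_0\mid y_0,\ldots,y_{1-n}]-\phi\|_2$, which tends to zero by martingale convergence. □

## III. MULTILAYER PERCEPTRONS WITH FEW FEEDBACKS

Following [1], let NF$(M,i,j)$ denote the MLPWOFs with $M$ hidden nodes, $i\le k$ teacher-influenced feedbacks, and $j$ free feedbacks:

$$(\alpha_n,\beta_n)=c_0+\sum_{l=1}^M c_l\,a(u_l^Ts_{n-1}+w_l^Ty_n+b_l),\qquad s_n=(\alpha_n^{(1)},\ldots,\alpha_n^{(i)},\beta_n).\tag{3}$$

The estimate is $\alpha_n\in R^k$, and $\beta_n\in R^j$. The weights do not depend on time. The initial state $s_0$ is deterministic and is chosen with the weights.

The activation $a$ is always either a *squashing function*, meaning nondecreasing, bounded, and nonconstant, or the rectifier $\max(t,0)$. We call $a$ *piecewise linear* if it is affine on each interval of the complement of a finite set. The threshold, the rectifier, and the ramp $\max(t,0)-\max(t-1,0)$ are examples.

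For a horizon $N\le\infty$, define

$$\mathcal E(M,i,j)=\inf_{\mathrm{NF}(M,i,j)}\ \sup_{n\le N}\|\alpha_n-\hat x_n\|_2.\tag{4}$$

For finite $N$, the time-averaged error $r(M)$ of [1] lies between $\mathcal E^2/N$ and $\mathcal E^2$.

Since weights may be zero, $\mathcal E$ is nonincreasing in $M$, $i$, and $j$. A free output can duplicate $\alpha_n^{(1)}$, so

$$\mathcal E(M,0,j+1)\le\mathcal E(M,1,j).\tag{5}$$

Thus NF$(M,1,0)$ is the weakest architecture that has any feedback.

A *step* is a function $H(y)=1[\ell(y)>0]$ with $\ell$ affine. The constant $1$ is a step. We need three facts about linear combinations of steps, in which $C$ depends only on $m$.

**(A1)** Every continuous function of compact support is a uniform limit, on all of $R^m$, of combinations of steps.

By [19, Theorem 2.1], one-hidden-layer networks approximate every function in $C_0(R^m)$ uniformly if the activation is continuous, nonlinear, and asymptotically affine at $\pm\infty$. Apply this to the ramp, and replace each ramp by a fine staircase.

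**(A2)** Let $m\ge2$ and $T\ge1$. Every 1-Lipschitz $f:[0,1]^m\to[-1,1]$ is uniformly within $CT^{-1/m}$ of a combination of $T$ steps and a constant.

This is [20, Corollary 2.4(3)] for the Heaviside activation and smoothness one, after the cube is scaled into the unit ball.

**(A3)** For $0<\epsilon<1$ there is a fixed list of at most $(2/\epsilon)^C$ steps with the following property. Every 1-Lipschitz $f:[0,1]^m\to[-1,1]$ is uniformly within $\epsilon$ of a combination of them whose coefficients are bounded by $(2/\epsilon)^C$.

To see this, extend $f$ evenly with period two in each variable. Its Fejér mean of order $D=O(\epsilon^{-2})$ is within $\epsilon/2$ of $f$. This mean combines the functions $\cos\pi\omega^Ty$ and $\sin\pi\omega^Ty$, for integer vectors $|\omega|\le D$, with coefficients bounded by one. Now replace $\cos\pi t$ and $\sin\pi t$ on $[-mD,mD]$ by staircases of mesh $\epsilon/(4\pi(2D+1)^m)$.

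Finally, $h-1$ cut points on each axis divide $R^m$ into $h^m$ cells. If $d_r(y)$ counts the cut points strictly below $y^{(r)}$, the cell number

$$q(y)=1+\sum_{r=1}^m h^{r-1}d_r(y)\tag{6}$$

is an integer combination of $m(h-1)+1$ steps.

## IV. SELF-RESETTING NETWORKS

We first describe the finite machines that will be simulated. Let the measurements take values in a set $\mathcal Y\subset R^m$, and let $V$ be a finite set of integers containing $0$. A *state* is a pair $(v,u)\in V\times\{1,\ldots,J\}$. It is represented by $(v,e_u)$, where $e_u$ is the $u$th unit vector of $R^J$.

A *gate* is a function of one of the two forms

$$\text{(I)}\quad 1[v=v_0]\,1[u\in U]\,H(y),\qquad\qquad\text{(II)}\quad 1[v_0\le v<v_1]\,1[u=u_0].$$

Here $H$ is a step, $U\subset\{1,\ldots,J\}$, and $v_0<v_1$ are integers. A *machine* with gates $g_1,\ldots,g_G$ starts in state $(0,1)$ and produces its next state and its output $z_n\in R^k$ by

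$$(v_n,e_{u_n},z_n)=(0,e_1,0)+\sum_{l=1}^G C_l\,g_l(v_{n-1},u_{n-1},y_n).\tag{7}$$

The constant vectors $C_l$ must be such that (7) yields a state whenever it is given a state and an input in $\mathcal Y$. The machine *forgets* if there is $L\ge1$ such that its state and output after any $L$ inputs from $\mathcal Y$ do not depend on the starting state.

*Lemma 2:* Let a machine with $G$ gates and a number $\epsilon>0$ be given. Assume either that $N<\infty$, or that (S) holds and the machine forgets. Then there is a network with one hidden layer of at most $8G+4m$ nodes, with outputs $(\tilde v_n,\tilde\beta_n,\tilde z_n)$ and feedbacks $(\tilde v_n,\tilde\beta_n)$, such that

$$\sup_{n\le N}\|(\tilde v_n,\tilde\beta_n,\tilde z_n)-(v_n,e_{u_n},z_n)\|_2\le\epsilon .$$

If $J=1$, only $\tilde v_n$ needs to be fed back.

*Proof:* Two rectifiers make a ramp, so it suffices to use $4G+2m$ squashing nodes. By changing the output weights and biases, we may assume that $a$ has limits $0$ and $1$. If $J=1$, we may take the $e_u$-components of all $C_l$ to be zero. In the construction below $\tilde\beta_n$ is then constant and is absorbed in the biases.

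*Gates.* Let $\ell$ range over the affine functions in the gates of type I. For $R_0,\eta>0$, define the set of *bad* inputs

$$B=\{|y|>R_0\}\cup\bigcup_\ell\{0<\ell(y)<\eta\}.$$

It decreases to the empty set as $R_0\uparrow\infty$ and $\eta\downarrow0$. Choose $\mu>0$ so that $\mu|\ell(y)-\eta/2|\le1/4$ for all $\ell$ and all $|y|\le R_0$.

To each gate assign two affine functions of $(v,\beta,y)$. For type I, they are

$$\theta=v-v_0+\tfrac12\Big(\sum_{u\in U}\beta^{(u)}-1\Big)+\mu\big(\ell(y)-\tfrac\eta2\big),\qquad \theta'=v-v_0-\tfrac12 .$$

For type II, with $\Delta=1+\max_{v\in V}|v-v_0|$, they are

$$\theta=v-v_0+\tfrac12+\Delta(\beta^{(u_0)}-1),\qquad\theta'=\theta-(v_1-v_0).$$

At any state and any $y\notin B$,

$$g=1[\theta>0]-1[\theta'>0],\qquad|\theta|,|\theta'|\ge\min(1/4,\mu\eta/2).\tag{8}$$

Indeed, for type I both functions are positive when $v>v_0$ and negative when $v<v_0$. When $v=v_0$ we have $\theta'<0$, and $\theta>0$ exactly if $u\in U$ and $\ell(y)>0$. For type II both functions are negative when $u\ne u_0$. Otherwise they test $v\ge v_0$ and $v\ge v_1$.

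*Alarm.* For $\kappa\ge4/\eta^2$, put

$$\psi_\kappa(y)=\sum_\ell\big[a(\kappa\ell(y)-\sqrt\kappa)-a(\kappa\ell(y)-\kappa\eta+\sqrt\kappa)\big]+\sum_{r=1}^m\sum_\pm a\big(\kappa(\pm y^{(r)}-R_0)-\sqrt\kappa\big).$$

Each bracket and each term of the last sum lies in $[0,1]$. As $\kappa\to\infty$, we have $\psi_\kappa\to0$ uniformly outside $B$, and $\liminf\psi_\kappa(y)\ge1$ at each $y\in B$.

The network is obtained from (7) by replacing every gate with $a(\kappa\theta)-a(\kappa\theta')$ and adding $D\psi_\kappa(y_n)$ to the first output. It has at most $4G+2m$ nodes and starts from $(0,e_1)$.

To choose $D$, put $\Gamma=1+\sum_l|C_l|$. Apart from the alarm term, all outputs are bounded by $\Gamma$, whatever the feedback and input. Every $\theta$ and $\theta'$ has coefficient one on $v$. Hence there is $v^*>0$ such that all of them are at least one when $v\ge v^*$, $|\beta|\le\Gamma$, and $y\notin B$. Set $D=2(v^*+\Gamma)$. Then

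$$\psi_\kappa(y_n)\ge\tfrac12\ \Longrightarrow\ \tilde v_n\ge v^*.\tag{9}$$

All outputs of the network and of the machine are bounded by $\Gamma'=\Gamma+D(G+2m)$. The numbers $v^*$, $D$, and $\Gamma'$ depend only on the machine, and not on $R_0$, $\eta$, $\mu$, or $\kappa$.

*Tracking and resetting.* Fix $\rho>0$ so small that moving $(v,\beta)$ by $\rho$ in the maximum norm changes each $\theta$ and $\theta'$ by at most half the margin in (8). For all large $\kappa$ and all $y\notin B$, the following hold.

- (a) If the feedback is within $\rho$ of a state, the network output is within $\rho$ of the value of (7) at that state.
- (b) If the feedback has $v\ge v^*$ and $|\beta|\le\Gamma$, the network output is within $\rho$ of $(0,e_1,0)$.

Statement (a) follows from (8). Statement (b) holds because both nodes of every gate are then close to one.

By (a) and induction, the network stays within $\rho$ of the machine until the first bad input. If $N<\infty$, the probability of a bad input by time $N$ can be made arbitrarily small. Since $\Gamma'$ is fixed, this proves the lemma for finite $N$.

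*Infinite horizon.* Let $L$ be the forgetting time. Given $n$, let $t^*$ be the time of the last bad input among $y_1,\ldots,y_n$, if there is one. Let $A_n$ be the event that $t^*$ exists and that either $t^*\ge n-L$ or $\psi_\kappa(y_{t^*})<1/2$.

Outside $A_n$, the error at time $n$ is at most $\rho$. This is clear if $t^*$ does not exist. Otherwise, (9) and (b) place the network within $\rho$ of the initial state at time $t^*+1$. By (a), it then follows a restarted machine for at least $L$ steps. At time $n$ that machine agrees with the original one.

Under the two-sided law $\bar P$, let $\nu$ be the distribution of the value of the last bad input at or before time zero, restricted to the event that there is one. This is a measure on $B$ of mass at most one, and it does not depend on $\kappa$. By stationarity,

$$\sup_n\bar P(A_n)\le(L+1)\bar P(y_0\in B)+\nu\{\psi_\kappa<1/2\}.\tag{10}$$

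First choose $R_0$ and $\eta$ to make the first term small, and then choose $\mu$ and $\rho$. As $\kappa\to\infty$, the second term tends to zero by dominated convergence. By (2), $\sup_nP(A_n)$ is then as small as desired. The mean square error at time $n$ is at most $(1+J+k)(\rho^2+4\Gamma'^2P(A_n))$, which completes the proof. □

## V. THE ESTIMATE AS MEMORY

Let $H_1\equiv1,H_2,\ldots,H_T$ be steps. Let $Q_0,\ldots,Q_{L-1}$ be integers with $2\le Q_t\le Q_0=Q$, and put $K=Q_0\cdots Q_{L-1}$. A *register* has contents $\sigma=(\sigma^0,\ldots,\sigma^{L-1})$, where $\sigma^t\in\{0,\ldots,Q_t-1\}$.

A *register filter* starts from $\sigma_0=0$ and runs by

$$\zeta_n=\sum_{l=1}^Tc_l(\sigma_{n-1})H_l(y_n),\qquad\sigma_n^0=q(y_n),\qquad\sigma_n^t=\pi_t(\sigma_{n-1}^{t-1})\quad(1\le t<L).\tag{11}$$

The vectors $c_l(\sigma)\in R^k$ and the maps $\pi_t$ between the alphabets are arbitrary. The function $q=\sum_lq_lH_l$ has integer coefficients and maps $\mathcal Y$ into $\{0,\ldots,Q-1\}$.

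*Lemma 3:* Assume (S), and let $\epsilon>0$. Let $\Theta\ge2$ bound $T$, $Q$, $L$, $1/\epsilon$, and all $|q_l|$ and $\|c_l(\sigma)\|$. Choose $0\le p<L$ and put $J=Q_1\cdots Q_p$. Then some network in NF$(M,1,J)$ satisfies $\sup_n\|\alpha_n-\zeta_n\|_2\le\epsilon$, where

$$M\le\Theta^{C}(K/J+J)\tag{12}$$

and $C$ depends only on $m$ and $k$. If $p=0$, the network can be taken in NF$(M,1,0)$.

*Proof:* Put $\delta=\epsilon/(T\sqrt k+2)$ and round each $c_l(\sigma)/\delta$ to an integer vector $\bar c_l(\sigma)$. Then

$$z_n=\sum_l\bar c_l(\sigma_{n-1})H_l(y_n)$$

is an integer vector with $\|\delta z_n-\zeta_n\|\le T\sqrt k\,\delta$. The integer $A=\lceil T(\Theta/\delta+1)\rceil$ bounds $|z_n|$.

Number the values of $(\sigma^1,\ldots,\sigma^p)$ by $u\in\{1,\ldots,J\}$. Put $Z=K/J$ and $Z'=Z/Q$, and number the values of $(\sigma^{p+1},\ldots,\sigma^{L-1})$ by $\tau\in\{0,\ldots,Z'-1\}$. Let the zero contents receive $u=1$ and $\tau=0$. With $z_0=0$, define

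$$v_n=Zz_n^{(1)}+Z'\sigma_n^0+\tau_n.\tag{13}$$

Let $V$ be the set of integers in $[-ZA,ZA+Z)$. Every pair $(v,u)$ with $v\in V$ determines the register contents $\sigma$. We show that these pairs are updated by a machine.

The new value $\tau'$ of $\tau$ is a function of the old contents, so the new value of $v$ is

$$\tau'(\sigma)+\sum_l\big(Z\bar c_l^{(1)}(\sigma)+Z'q_l\big)H_l(y).$$

This quantity and each component of $z$ have the form $\sum_l\phi_l(v,u)H_l(y)$, with integer-valued $\phi_l$ bounded by $K(A+2\Theta)$. Expand the positive and negative parts of $\phi_l$ in binary. Each binary digit $\chi(v,u)$ contributes a multiple of

$$\chi(v,u)H_l(y)=\sum_{v_0\in V}1[v=v_0]\,1[\chi(v_0,u)=1]\,H_l(y),$$

which is a sum of $Z(2A+1)$ gates of type I. Since $\log K\le\Theta^2$, at most $\Theta^CZ$ such gates are used in all.

The new value $u'$ of $u$ depends only on $u$ and $\sigma^0=\lfloor v/Z'\rfloor\bmod Q$. The integer $\lfloor v/Z'\rfloor$ is constant on each of $Q(2A+1)$ intervals that partition $V$. Thus $e_{u'}-e_1$ is a combination of $Q(2A+1)J$ gates of type II.

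The machine forgets after $L+1$ inputs. Apply Lemma 2 with accuracy one, which gives (12), and define the estimate by

$$\alpha_n^{(1)}=\delta\tilde v_n/Z,\qquad\alpha_n^{(r)}=\delta\tilde z_n^{(r)}\quad(r\ge2).$$

After the weights are rescaled, feeding back $\tilde v_n$ is the same as feeding back $\alpha_n^{(1)}$. By (13), $0\le v_n/Z-z_n^{(1)}<1$. Therefore $\|\alpha_n-\delta z_n\|_2\le2\delta$, and $\|\alpha_n-\zeta_n\|_2\le\epsilon$. □

## VI. MINIMUM-VARIANCE FILTERS WITHOUT FREE FEEDBACKS

*Theorem 1:* Let $a$ be a squashing function or the rectifier, let $E\|x_n\|^2<\infty$ for every $n$, and let $i+j\ge1$. In particular, one may take $i=1$ and $j=0$. Then $\mathcal E(M,i,j)$ decreases to zero as $M\to\infty$ in each of the following cases.

1) The horizon is finite, and the measurement process is arbitrary.
2) The horizon is infinite, and (S) and (F) hold. This includes every stationary pair $(x_n,y_n)$.

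*Proof:* By (5) and monotonicity, it is enough to treat NF$(M,1,0)$. Fix $\epsilon>0$. We first arrange that (S) holds and that, for some $L\ge1$ and bounded Borel $f$,

$$\sup_{n\le N}\|\hat x_n-f(Y_n^L)\|_2\le\epsilon.\tag{14}$$

For $n\le L$, the window contains a blank and so determines both $n$ and $y^n$. On these windows, $f$ may be defined as a sufficiently high truncation of $\hat x_n$. In case 1), repeat $y_1,\ldots,y_N$ periodically, take $L=N$, and set $f=0$ on the remaining windows. In case 2), condition (F) gives the bound in (14) for all $n$ beyond some $n_0$. Enlarge $L$ to at least $n_0$, and redefine $f$ at the times $n\le n_0$.

On windows with $t$ nonblank entries, $1\le t\le L+1$, the function $f$ is a bounded Borel function on $R^{mt}$. By Lusin's theorem, it agrees with a continuous function of compact support, with the same componentwise bounds, outside a set of arbitrarily small $\bar P$-probability. These functions together define a window function $g$. Stationarity of $\bar P$ and (2) allow us to choose it so that

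$$\sup_n\|f(Y_n^L)-g(Y_n^L)\|_2\le\epsilon .$$

Take a grid whose cut points extend beyond the supports of these functions, and fix a representative point in each cell. If the grid is fine enough, replacing the nonblank entries among $y_{n-1},\ldots,y_{n-L}$ by their representatives changes $g(Y_n^L)$ by at most $\epsilon$. For entries in bounded cells this follows from uniform continuity. If an entry lies in an unbounded cell, both values are zero.

Store the cell numbers (6) in a register of length $L$, with every $\pi_t$ the identity and with $0$ standing for a blank. For each possible contents of the register, the modified $g$ is a continuous function of $y_n$ with compact support. By (A1), it is uniformly within $\epsilon$ of a combination of steps. Collecting these finitely many steps gives a register filter with $\|\zeta_n-g(Y_n^L)\|\le2\epsilon$ for all $n$.

Lemma 3 with $p=0$ now gives a network in NF$(M,1,0)$ with $\sup_{n\le N}\|\alpha_n-\hat x_n\|_2\le5\epsilon$. □

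Case 1) contains both parts of the theorem in [1]. When $N=1$, the only value fed back is the constant $s_0$, so the feedback can be dropped.

## VII. HIDDEN NODES VERSUS FEEDBACKS

In this section $\mathcal Y=[0,1]^m$, $i+j\ge1$, and

$$W=M\min(i+j,M).$$

Logarithms are natural.

### A. A Counting Bound

*Lemma 4:* Let $a$ be piecewise linear. There is a constant $C_1$, depending only on $a$ and $m$, with the following property. If $\mathcal X$ is a set of $K$ input sequences of length $L$ and

$$K\ge C_1WL\log(2KLM),\tag{15}$$

then there is $\chi:\mathcal X\to\{-1,1\}$ such that every network in NF$(M,i,j)$ has $\chi\cdot\alpha_L^{(1)}\le0$ on at least $K/4$ members of $\mathcal X$.

*Proof:* Put $d=\min(i+j,M)$. Eliminating the feedbacks from (3) shows that the vectors $\xi_n\in R^M$ of arguments of the hidden nodes satisfy

$$\xi_1=U_3y_1+b',\qquad\xi_n=U_1U_2\,a(\xi_{n-1})+U_3y_n+b,\qquad\alpha_L^{(1)}=c^Ta(\xi_L)+c',$$

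where $U_1$ is $M\times d$ and $U_2$ is $d\times M$. There are $w\le(m+6)W$ parameters, and $b'$ accounts for the initial state.

By Warren's theorem [21], in the form given in [22], any $s\ge w$ polynomials of degree at most $D$ in $w$ variables have at most $(8eDs/w)^w$ sign vectors in $\{-1,0,1\}^s$. Hence any $s\ge1$ such polynomials have at most $(8eDs)^w$.

Let $a$ have $n_a$ breakpoints. We partition the parameter space in stages. Suppose that on each part, for each input in $\mathcal X$, the components of $\xi_n$ are polynomials of degree at most $2n-1$ in the parameters. This is true for $n=1$ with the trivial partition. Subdivide each part according to the signs of the $n_aMK$ differences between these polynomials and the breakpoints. On each new part $a(\xi_n)$ is polynomial of degree at most $2n-1$, so the supposition holds for $n+1$.

After $L$ stages the outputs are polynomials of degree at most $2L$, and one more subdivision fixes their signs. The networks therefore produce at most $(16e\,n_aLMK)^{w(L+1)}$ sign vectors on $\mathcal X$.

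By Hoeffding's inequality, a uniformly random $\chi$ agrees with a given sign vector in more than $3K/4$ places with probability at most $e^{-K/8}$. If $C_1$ is large, (15) makes the union bound less than one. □

Suppose that the members of $\mathcal X$ are at mutual distance at least $\epsilon\le1$ in some metric. Then $\epsilon\chi/2$ is 1-Lipschitz on $\mathcal X$, and it extends to a 1-Lipschitz function $f$ on the whole space with $|f|\le1$. If $y^L$ is uniform on $\mathcal X$ and $x_L=(f,0,\ldots,0)$, every network has

$$\|\alpha_L-\hat x_L\|_2\ge\epsilon/4.\tag{16}$$

### B. Finite Horizon

Let $\mathcal C_N$ be the class of signal and measurement processes on $1\le n\le N$ for which $y_n\in[0,1]^m$ and $\hat x_n=f_n(y^n)$, where $\|f_n\|\le1$ and $f_n$ is 1-Lipschitz for the maximum norm on $[0,1]^{mn}$.

*Theorem 2:* There are constants $c,C>0$, depending only on $m$, $k$, $N$, and $a$, such that the following hold for all $M\ge1$.

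1) With one free feedback, $\sup_{\mathcal C_N}\mathcal E(M,0,1)\le CM^{-1/(mN)}$.
2) With no free feedback, $\sup_{\mathcal C_N}\mathcal E(M,1,0)$ is at most $CM^{-1/N}$ if $m=1$, and at most $CM^{-1/(m(N+1))}$ if $m\ge2$.
3) If $a$ is piecewise linear, then $\sup_{\mathcal C_N}\mathcal E(M,i,j)\ge c\,(W\log2W)^{-1/(mN)}$.

*Proof:* Let $h\ge2$. Divide the cube into $Q=h^m$ equal cells, numbered by (6). Number the words $w$ over $\{1,\ldots,Q\}$ by

$$\tau(\emptyset)=0,\qquad\tau(wq)=Q\tau(w)+q.$$

This numbering is injective, and it is less than $Z=2Q^N$ on words of length at most $N$.

For a word $w$ of length $n<N$, evaluate the first $n$ arguments of $f_{n+1}$ at the centers of the cells of $w$. The resulting function of $y$ is uniformly within $C/h$ of a combination $g_w$ of at most $CQ$ steps. For $m\ge2$ this is (A2). For $m=1$, use a staircase that is constant on each cell. Round the coefficients of $g_w$ to integer multiples of $\delta=1/(hQ)$. The error remains $O(1/h)$. Thus $\|g_w(y_{n+1})-\hat x_{n+1}\|\le C/h$ when $w$ lists the cells of $y^n$.

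For 1), use a machine with $J=1$ whose states are the numbers of the words of length at most $N$. In state $\tau(w)$, with $w$ shorter than $N$, it outputs $g_w(y)$ and moves to $Q\tau(w)+q(y)$. This takes $O(Q)$ gates of type I for each of $O(Q^{N-1})$ states. Words of length $N$ need no gates. Lemma 2 gives error $O(1/h)$ with $O(h^{mN})$ nodes.

For 2), let the machine move instead to

$$v'=Zg_w^{(1)}(y)/\delta+Q\tau(w)+q(y),$$

where $w$ is determined by $\tau(w)=v\bmod Z$. Let $V$ consist of the values reachable in at most $N$ steps. Since $\delta v'/Z$ is within $\delta$ of $g_w^{(1)}(y)$, it can serve as the first component of the estimate.

On one cell, $g_w^{(1)}$ varies by $O(1/h)$ and takes values in $\delta\mathbb Z$. So each word corresponds to $O(Q)$ states, and to just one if $m=1$. Lemma 2 gives error $O(1/h)$ with $O(Q^{N+1})$ nodes, or $O(Q^N)$ nodes if $m=1$.

In both cases, take the largest $h$ that $M$ permits. Bounded values of $M$ are covered by the zero estimate.

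For 3), take $L=N$ and $\mathcal X=\{1/h,2/h,\ldots,1\}^{mN}$. Since $M\le W$, condition (15) holds once $h^{mN}\ge C'W\log2W$ for a suitable constant $C'$. Take the least such $h$, put $x_n=0$ for $n<N$, and apply (16) with $\epsilon=1/h$. □

### C. Infinite Horizon

Give the blank distance one from every point of the cube. For $\lambda>0$, let $\mathcal C^\lambda$ be the class of processes with $y_n\in[0,1]^m$ that satisfy (S) and have

$$\hat x_n=f(y_n,\ldots,y_1,*,*,\ldots).$$

Here $f$ is defined on all sequences over $[0,1]^m\cup\{*\}$ and satisfies

$$\|f\|\le1,\qquad\|f(\xi)-f(\xi')\|\le\sup_{t\ge0}e^{-\lambda t}|\xi_t-\xi_t'|.\tag{17}$$

*Theorem 3:* Let $N=\infty$. There are constants $c,C>0$, depending only on $m$, $k$, $\lambda$, and $a$, such that the following hold for all $M\ge1$ and $i+j\ge1$.

1) For every squashing function and for the rectifier,
$$\sup_{\mathcal C^\lambda}\mathcal E(M,i,j)\le C\exp\Big(-\sqrt{\tfrac{2\lambda}{m}\log W}\Big).$$
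2) If $a$ is piecewise linear, then
$$\sup_{\mathcal C^\lambda}\mathcal E(M,i,j)\ge c\exp\Big(-\sqrt{\tfrac{2\lambda}{m}\log W}\Big).$$

*Proof:* Put $L^*=\sqrt{2\log W/(m\lambda)}$, so that the exponential in the theorem is $e^{-\lambda L^*}$. For an integer $L\ge1$, put $\epsilon=e^{-\lambda L}$.

For 1), let $h_t$ be the least power of two that is at least $e^{\lambda(L-t)}$, for $0\le t<L$. Position $t$ of a register holds either a blank or a cell of the uniform grid with $h_t$ intervals per axis. These grids are nested. Let $\pi_t$ send each cell to the coarser cell containing it, and a blank to a blank. Then $Q_t=h_t^m+1$, and

$$\log K=\tfrac12m\lambda L^2+O(L).\tag{18}$$

In the argument of $f$, replace the entries of ages $1,\ldots,L$ by the centers of their stored cells, and replace all older entries by blanks. By (17), this changes $f$ by at most $\epsilon$. For fixed register contents, what remains is a bounded 1-Lipschitz function of $y_n$. Fact (A3) therefore gives a register filter within $O(\epsilon)$ of $\hat x_n$ at all times. Lemma 3 applies to it with $\Theta=e^{O(L)}$.

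Put $J^*=\min\{\max(j-1,1),\sqrt K\}$, and choose the largest $p<L$ with $J=Q_1\cdots Q_p\le J^*$. Then $J\ge J^*/Q$. This follows from maximality if $p<L-1$, and from $J=K/Q$ otherwise. If $p=0$, the network of Lemma 3 has one feedback. If $p>0$, it has $J+1\le j$ feedbacks. In either case, by (5), the available feedbacks suffice.

Since $J\le\sqrt K$ and $i+j\le(k+2)\max(j-1,1)$, the number of nodes required by (12) is at most

$$e^{O(L)}\max\{K/(i+j),\sqrt K\}.$$

Recall that $W=\min\{M(i+j),M^2\}$. By (18), $M$ nodes are enough whenever $\log W\ge\frac12m\lambda L^2+C_2L$, for a suitable constant $C_2$. This holds for $L=\lfloor L^*-C_2/(m\lambda)\rfloor$ if that integer is positive, and the error is then $O(e^{-\lambda L})=O(e^{-\lambda L^*})$. Otherwise $L^*$ is bounded, and the zero estimate proves 1).

For 2), let $\mathcal X$ consist of the sequences $(y_1,\ldots,y_L)$ in which every coordinate of $y_{L-t}$ is a multiple of $\epsilon e^{\lambda t}$ in $[0,1]$. Distinct members are at distance at least $\epsilon$ in the metric of (17). Their number $K$ satisfies (18), and also $\log K\ge\frac12m\lambda L^2$.

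Take $L=\lceil L^*+C_3\rceil$ with $C_3\ge1$. Then $M\le W\le K$, so $L\log(2KLM)=O(L^3)$, with a constant independent of $C_3$. On the other hand,

$$\log(K/W)\ge\tfrac12m\lambda\big(L^2-L^{*2}\big)\ge\tfrac12m\lambda C_3L .$$

Hence (15) holds if $C_3$ is a sufficiently large constant.

Draw $y^L$ uniformly from $\mathcal X$ and repeat it periodically, so that (S) holds. At every time, define the signal by the Lipschitz function constructed before (16). The resulting process is in $\mathcal C^\lambda$, and every network has error at least $e^{-\lambda L}/4\ge ce^{-\lambda L^*}$. □

For piecewise linear activations, Theorem 3 measures the value of feedbacks on $\mathcal C^\lambda$. As many as $\exp(O(\sqrt{\log M}))$ free feedbacks improve on NF$(M,1,0)$ by only a constant factor. With $M$ free feedbacks, which is enough to interconnect the hidden layer fully, the exponent grows by the factor $\sqrt2$. Further feedbacks do not change the order of the error.

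## VIII. AN EXAMPLE

Let $y_n$, $n\in\mathbb Z$, be independent random signs with mean zero, and let $x_n=y_{n-1}$. The pair is stationary, with $\hat x_1=0$ and $\hat x_n=y_{n-1}$ for $n\ge2$. Thus $\hat x_n$ is independent of $(\hat x_{n-1},y_n)$. The exact previous estimate is useless for computing the next one, and yet Theorem 1 applies.

The mechanism is visible in the recursion

$$\alpha_n=\Phi(\alpha_{n-1})+\epsilon y_n,\qquad\alpha_0=0.$$

Here $0<\epsilon<1/2$, $\Phi(0)=0$, and $\Phi(b\pm\epsilon)=\pm1$ for $b\in\{-1,0,1\}$. By induction, $\alpha_n=\hat x_n+\epsilon y_n$. The error is $\epsilon$, and $\Phi$ can be chosen with slopes of order $1/\epsilon$ as $\epsilon\to0$.

Slopes of that order are necessary. Let $\alpha_n=F(\alpha_{n-1},y_n)$ be any recursion that is $\Lambda$-Lipschitz in its first argument. For $n\ge2$, independence gives

$$1\le\|F(\hat x_{n-1},y_n)-\hat x_n\|_2\le\Lambda\|\alpha_{n-1}-\hat x_{n-1}\|_2+\|\alpha_n-\hat x_n\|_2 .$$

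So the error over any horizon $N\ge2$ is at least $1/(1+\Lambda)$. The case $\Lambda=0$ shows that the hypothesis $i+j\ge1$ in Theorem 1 cannot be dropped. The need for high gain is also consistent with the experiments in [1], where small trained networks usually did better with free feedbacks.

## IX. CONCLUSION

For MLPWOFs with one hidden layer of squashing or rectifier nodes and square-integrable signals, the theorem of Lo and Yu has been strengthened as follows.

1) The $m(N-1)$ free feedbacks are replaced by one fed-back component of the estimate. One feedback is the minimum.
2) The measurements need not have compact range.
3) The approximation is uniform over all time under (S) and (F), and hence for all jointly stationary processes.
4) For piecewise linear activations, the worst-case error on $\mathcal C^\lambda$ is determined up to a constant factor, for every number of nodes and every positive number of feedbacks.
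5) For the same activations, the worst-case error on $\mathcal C_N$ with any fixed positive number of free feedbacks is determined up to a logarithmic factor.

These are results on approximation. They give no bound on the weights and no guarantee for training, and the feedback must be kept to much higher precision than the accuracy of the estimate. The lower bounds are not proved for smooth activations such as $\tanh$. On a finite horizon with $m\ge2$ and no free feedback, the exponents in Theorem 2 do not match, and the exact rate remains open.
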